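# Learning Near Optimal Policies when Only Greedy Policies Have Linear Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with linear features evaluates only stationary policies that are greedy for a linear function. We ask whether an agent can explore when these are the only policies assumed to have linear values. This *greedy condition* is strictly weaker than both zero inherent Bellman error and linearity for all policies. We characterize it exactly and show that it is rigid. If optimal actions are unique, it holds if and only if the Bellman residuals of all linear functions span a space of the smallest possible dimension. Zero inherent Bellman error is the case in which that space is the feature space itself.

As a consequence, regret $\widetilde O(d\sqrt K+d^2H)$ is achievable over $K$ episodes, where $d$ is the number of features, $H$ bounds the expected episode length, and values are at most one. Only the *advantages* of greedy policies need to be linear. The leading term is optimal, and the bound involves no gap, coverage coefficient or number of actions. We also give bounds under misspecification and with tied optimal actions. Arbitrary ties remain open, and the algorithm is not computationally efficient.

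## 1 Introduction

The classical algorithms for reinforcement learning with linear features were designed for a batch of well-spread samples. Zanette et al. (2020) asked whether the assumptions behind these algorithms still suffice when the agent must collect the samples itself.

**Two batch conditions.** Least-squares value iteration (LSVI) is analyzed under low inherent Bellman error, meaning that backups of linear functions are nearly linear. Zanette et al. (2020) proved that this permits exploration. Efficient algorithms followed for few actions (Golowich & Moitra, 2024) and then for finite action sets with bounded coefficients (Fan, 2026).

Least-squares policy iteration (LSPI; Lagoudakis & Parr, 2003) is usually analyzed under the assumption that *all* policies have linear action values. Zanette et al. (2020) showed that neither condition implies the other. Under the second, Weisz et al. (2023) obtained a polynomial sample complexity online, and Ke et al. (2026) gave an efficient algorithm for deterministic dynamics.

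**What policy iteration needs.** The all-policy assumption is much stronger than what LSPI uses. The algorithm only evaluates stationary greedy policies, and its analysis with well-spread data needs only these to be representable (Lazaric et al., 2012; Lattimore et al., 2020). Natural policy gradient likewise only evaluates stationary softmax policies (Kakade, 2001; Agarwal et al., 2021).

Exploration arguments have needed more. They evaluate policies that skip or freeze selected states (Weisz et al., 2023; Ke et al., 2026), or add bonuses to the reward (Agarwal et al., 2020). The greedy condition covers none of these. It does not even cover a switch from one greedy policy to another within an episode.

**Rigidity.** We show that the greedy condition nevertheless constrains the Bellman residual of every linear function, including functions that are not the value of any policy. The set of residuals is unchanged if all suboptimal actions are removed from the maximization (Theorem 1). When optimal actions are unique, nothing is left to maximize and the residuals form a linear space (Corollary 1).

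The closest earlier statement is that of Weisz et al. (2023): an all-policy realizable MDP is a linear MDP if the action matters in every state. That argument changes the policy state by state, which greedy policies cannot do.

**Exploration.** Rigidity gives low Bellman rank (Jiang et al., 2017), which is known to permit exploration. We turn it into a regret bound with the optimal leading term $d\sqrt K$ (Theorem 2). To our knowledge this is the first polynomial guarantee for exploration that assumes linearity only for stationary greedy policies, or only for stationary softmax policies. It does not subsume the result of Weisz et al. (2023), which allows arbitrary ties.

**Core ideas.** Every function $f$ is the optimal action-value function of exactly one reward, a bijection familiar from inverse reinforcement learning (Piot et al., 2017). We add $t$ times the true reward to that reward and let $t$ grow. The optimal action-value function then moves along a polygonal path whose velocity is always the true value of a greedy policy. The path therefore never leaves the linear class, and its far end determines the residual of $f$.

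Such paths are classical in parametric linear programming (Gass & Saaty, 1955), and the natural gradient flow is a smooth analogue (Müller & Cayci, 2024). What is new is their use to derive Bellman structure from an assumption about policy evaluation.

## 2 Notation

We consider an episodic MDP with a start state $s_1$ and finitely many states and actions. No bound depends on their number. Playing $a$ in $s$ gives a reward in $[0,1]$ with mean $r(s,a)$. The process then moves to $s'$ with probability $p(s'\mid s,a)$, and the episode ends with the remaining probability.

**Assumption 1.** From every state-action pair and under every policy, the expected number of steps is at most $H$. The optimal action-value function satisfies $Q^\star\le1$.

This covers three standard models:

- A discounted problem ends with probability $1-\gamma$ at each step.
- A finite-horizon problem includes the timestep in the state. Separate features of dimension $d_h$ at each step become blocks of one feature map, with $d=\sum_hd_h$.
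- A random start state costs one extra step.

We write $\|\cdot\|$ for the supremum norm and $\operatorname{dist}$ for the distance in that norm. For a state function $V$ and a state-action function $f$, let

$$(PV)(s,a)=\sum_{s'}p(s'\mid s,a)V(s'),\qquad (Mf)(s)=\max_af(s,a),\qquad \mathcal Tf=r+PMf .$$

For a stationary policy $\pi$, let $P^\pi f=P[f(\cdot,\pi(\cdot))]$, averaging over actions if $\pi$ is randomized. The operator $(I-P^\pi)^{-1}=\sum_{n\ge0}(P^\pi)^n$ is nonnegative with norm at most $H$, and $Q^\pi=(I-P^\pi)^{-1}r$.

For any real-valued reward $\rho$, the equation $Q=\rho+PMQ$ has the unique solution $Q^\star[\rho]=\max_\pi(I-P^\pi)^{-1}\rho$ (Bertsekas & Tsitsiklis, 1996). Hence

$$\|Q^\star[\rho]-Q^\star[\rho']\|\le H\|\rho-\rho'\|. \tag{1}$$

The inverse of $Q^\star[\cdot]$ is the *implied reward*

$$\Lambda(f)=f-PMf .$$

The Bellman residual of $f$ is $f-\mathcal Tf=\Lambda(f)-r$.

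Let $V^\star=MQ^\star$, let $g^\star(s,a)=V^\star(s)-Q^\star(s,a)$, and fix a deterministic optimal policy $\pi^\star$. The regret of playing $\pi_1,\dots,\pi_K$ is $\sum_k(V^\star-V^{\pi_k})(s_1)$.

## 3 Frameworks for Linear Value Functions

Let $F$ be a linear space of state-action functions. Given known features $\phi(s,a)\in\mathbb R^d$, the two cases of interest are

$$F_Q=\{\phi^\top\theta\},\qquad F_A=\{\phi^\top\theta+b:\ b\text{ an arbitrary function of the state}\}.$$

The statement $Q^\pi\in F_A$ says only that the advantages of $\pi$ are linear.

Two actions at a state are *twins* if every $f\in F$ gives them equal values. For $F_Q$ and $F_A$, this means that they have the same features. A function $f\in F$ is *generic* if, at every state, it separates all actions that are not twins. The non-generic functions form a finite union of proper subspaces. We say that *optimal actions are unique* if, at every state, all optimal actions are twins.

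**Definition 1.** The greedy evaluation error of $F$ is

$$\varepsilon(F)=\sup_{f\in F\text{ generic}}\ \min_{\pi\text{ stationary, greedy for }f}\operatorname{dist}(Q^\pi,F).$$

The space $F$ satisfies the *greedy condition* if $\varepsilon(F)=0$.

The minimum only chooses how to split probability among twins. The spaces $F_Q$ and $F_A$ have the same greedy policies, so $\varepsilon(F_A)\le\varepsilon(F_Q)$.

**Properties.** Each of the usual batch assumptions implies the greedy condition. The first implication below is due to Golowich & Moitra (2024).

**Proposition 1 (Batch Conditions ⊆ Greedy Condition).** *The greedy condition follows from each of these:*

- *the LSVI condition, $\mathcal TF\subseteq F$;*
- *the LSPI condition, $Q^\pi\in F$ for all $\pi$;*
- *the softmax condition, $Q^\pi\in F$ whenever $\pi(a\mid s)\propto e^{f(s,a)}$ for some $f\in F$.*

**Proposition 2 (The Greedy Condition Is Weaker).** *There is an MDP with $d=2$ and unique optimal actions in which $F_Q$ satisfies the greedy condition and has inherent Bellman error at least $1/2$. In the same MDP, a policy that is greedy for a time-varying parameter has $\operatorname{dist}(Q^\pi,F_A)\ge1/2$.*

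Let $M_\star$ maximize over the *optimal* actions only, and let $\Lambda_\star(f)=f-PM_\star f$.

**Theorem 1 (Structure of the Greedy Condition).** *For every linear space $F$, the following are equivalent.*

- *(i) $F$ satisfies the greedy condition.*
- *(ii) $Q^\star[\Lambda(f)+tr]\in F$ for all $f\in F$ and $t\in\mathbb R$.*
- *(iii) $Q^\star\in F$ and $\Lambda(F)=\Lambda_\star(F)$.*

**Corollary 1 (Rigidity).** *If optimal actions are unique, the greedy condition is also equivalent to each of the following.*

- *(iv) There is a linear space of rewards, of dimension $\dim F$ and containing $r$, all of whose optimal action-value functions lie in $F$.*
- *(v) The Bellman residuals $\{f-\mathcal Tf:f\in F\}$ span a space of dimension $\dim F$.*

*Both spaces then equal $(I-P^{\pi^\star})F$. The LSVI condition holds exactly when this space is $F$.*

In any MDP the residuals span at least $\dim F$ dimensions, so (v) says that they span as few as possible. Statement (iv) turns an assumption about one reward into a conclusion about a whole space of rewards.

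The corollary also clarifies the relation between the two batch conditions. The example by which Zanette et al. (2020) show that LSPI does not imply LSVI has zero rewards, so all its actions tie. Without ties, the LSPI condition gives Bellman closedness up to an invertible linear change of the reward features.

## 4 Algorithm

For $\theta\in\mathbb R^d$, define the predicted gap

$$g_\theta(s,a)=\max_{a'}\phi(s,a')^\top\theta-\phi(s,a)^\top\theta .$$

The *shaped return* of episode $k$, and its mean under a policy $\pi$, are

$$Y_k(\theta)=\sum_h\big[r_{hk}+g_\theta(s_{hk},a_{hk})\big],\qquad y(\pi,\theta)=\mathbb E^\pi Y(\theta).$$

If $g_\theta=g^\star$, then $y(\pi,\theta)=V^\star(s_1)$ for every $\pi$ (Murphy, 2003). A hypothesis is therefore a pair $(\theta,v)$, which claims that the shaped return has mean $v$ under every policy.

Our algorithm, *Elimination by Shaped Total Episode Returns* (ESTER), plays the most optimistic hypothesis until its own returns refute it. It is a variant of optimistic elimination (Jiang et al., 2017; Dong et al., 2020; Du et al., 2021). The new ingredient is the reason it works here, which is Theorem 1.

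The quantity $|\theta|_\phi=\|g_\theta\|$ is a seminorm, and $\|g_\theta-g_{\theta'}\|\le|\theta-\theta'|_\phi$. Let $\mathcal B$ be a $1/(HK)$-net inside $\{|\theta|_\phi\le2\}$, with $|\mathcal B|\le(1+4HK)^d$. Given a failure probability $\delta$, a rank bound $D\ge d+1$ and a tolerance $\zeta\in[0,1]$, set

$$\iota=\ln\frac{3|\mathcal B|}{\delta},\qquad L=9\Big\lceil\log_2\frac{3K}\delta\Big\rceil,\qquad J=\lceil D\log_2(1+16H^2K)\rceil,$$

$$n_0=36H^2\iota,\qquad \sigma=3L\sqrt{\iota+J\ln(10K)},\qquad \beta=\sigma+\zeta\sqrt K+1 .$$

Episodes are grouped into batches. If batch $i$ has $n_i$ episodes, its test statistic is

$$e_i(\theta,v)=\frac1{\sqrt{n_i+n_0}}\sum_{k\in\text{batch }i}\big(v-Y_k(\theta)\big).$$

**Definition 2 (Planning Program for Batch $j$).** Maximize $v$ over $(\theta,v)\in\mathcal B\times[0,1]$, subject to

$$\sum_{i<j}e_i(\theta,v)^2\le\beta^2,\qquad Y_k(\theta)\le L\ \text{ for all past episodes }k .$$

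> **Algorithm 1 (ESTER).** For $j=1,2,\dots$, until $K$ episodes have been played:
>
> 1. Let $(\theta_j,v_j)$ solve the planning program. If it is infeasible, choose any pair.
> 2. Let $\pi^j$ be a deterministic policy that is greedy for $\phi^\top\theta_j$.
> 3. Play $\pi^j$ until $e_j(\theta_j,v_j)$, computed on the current batch so far, is at least $4\beta$.

The program searches over exponentially many parameters, so our guarantees are statistical.

## 5 Main Result: Regret Upper Bound

Two quantities measure how far the optimal actions are from being unique.

A state is *$\Delta$-ambiguous* if two of its actions with $g^\star\le\Delta$ have different features. Let $\mu(\Delta)$ be the largest expected number of visits to such states in one episode, over all policies.

The *tie rank* $q$ is the dimension of the span of $\{PM_\star f-P^{\pi^\star}f:f\in F_Q\}$. It is zero when optimal actions are unique, and it is at most the number of states with tied optimal actions.

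**Theorem 2 (Main Result).** *Under Assumption 1, each of the following bounds holds with probability at least $1-\delta$.*

*(a) Suppose that $F_A$ satisfies the greedy condition and optimal actions are unique. With $D=d+1$ and $\zeta=0$,*

$$\operatorname{Regret}(K)=\widetilde O\big(d\sqrt K+d^2H\big).$$

*(b) In any MDP, suppose that $42H^5\varepsilon(F_A)/\Delta+2H\mu(\Delta)\le\zeta\le1$ for some $\Delta\in(0,1]$. With $D=d+1$ and $K\ge d^2H^2$,*

$$\operatorname{Regret}(K)=\widetilde O\big(d\sqrt K+\sqrt d\,\zeta K\big).$$

*(c) Suppose that $F_A$ satisfies the greedy condition and the tie rank is at most $q$. With $D=d+q+1$ and $\zeta=0$, the bound in (a) holds with $d+q$ in place of $d$.*

Here $\widetilde O$ hides logarithms of $H$, $K$ and $1/\delta$. Part (a) has no dependence on the size of the gaps, not even a logarithmic one.

**Misspecification.** Gaps enter only through the approximation term. If $\mu(\Delta)\le C\Delta$, optimizing over $\Delta$ gives a tolerance proportional to $\sqrt{\varepsilon(F_A)}$. With unique optimal actions and a fixed gap, it is linear in $\varepsilon(F_A)$.

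**Zero inherent Bellman error.** Under the LSVI condition for $F_Q$, a suitable $\pi^\star$ gives $q\le d$ (Appendix A). With separate features at each step, part (c) then has the leading term $\sum_hd_h\sqrt K$ obtained by Zanette et al. (2020). Their bound also allows adversarial start states, which ours does not.

## 6 Discounted Problems and Softmax Policies

Let $\pi_\theta(a\mid s)\propto\exp(\phi(s,a)^\top\theta)$. The basic idealization in the theory of natural policy gradient is exact *compatible function approximation*: the advantage of each $\pi_\theta$ equals $w^\top\nabla_\theta\log\pi_\theta$ for some $w$. Sample-based guarantees under this assumption depend on how well the sampling distribution covers an optimal policy (Agarwal et al., 2021). When optimal actions are unique, that dependence is statistically unnecessary.

**Corollary 2.** *Consider a $\gamma$-discounted MDP with rewards in $[0,1]$ and unique optimal actions. Suppose that compatible function approximation is exact, or just that $F_A$ satisfies the greedy condition. For $\alpha\in(0,1]$, an agent that can only restart from $s_1$ finds an $\alpha$-optimal mixture of policies, with probability at least $1-\delta$, from*

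$$\widetilde O\Big(\frac{d^2}{(1-\gamma)^3\alpha^2}\Big)$$

*transitions in expectation.*

*Proof.* Exact compatibility is the softmax condition for $F_A$, so Proposition 1 applies. Scale the rewards by $1-\gamma$ and restart with probability $1-\gamma$ after each step, so that $H=1/(1-\gamma)$. Apply Theorem 2(a) with $K=\widetilde O(d^2H^2/\alpha^2)$, and return the uniform mixture of the $K$ policies played. ∎

## 7 Lower Bounds and the Role of Ties

The leading term of Theorem 2(a) is optimal up to logarithms. Linear bandits on a hypercube with Bernoulli rewards force regret $\Omega(d\sqrt K)$ once $K$ exceeds a constant times $d^2$ (Zhou et al., 2021; see also Dani et al., 2008). These problems satisfy our assumptions with $H=1$.

A gap alone does not make exploration easy. If only $Q^\star$ is linear, $2^{\Omega(\min\{d,H\})}$ episodes can be necessary even with a constant suboptimality gap (Wang et al., 2021).

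Corollary 1 does need its assumption on ties.

**Proposition 3 (Ties Can Destroy Rigidity).** *For every $m$ there is an MDP with $d=H=2$ in which $F_Q$ satisfies the greedy condition and its Bellman residuals span at least $m$ dimensions.*

This limits our method, but it is not a lower bound for learning.

## 8 Proof Overview

### 8.1 Following the implied reward

Let $f\in F$ be generic, with greedy policy $\pi$. Near $f$, the map $\Lambda$ acts on $F$ as the linear map $I-P^\pi$. If $Q^\pi\in F$, then for small $t$

$$\Lambda(f+tQ^\pi)=\Lambda(f)+tr .$$

So we can add a little of the true reward without leaving $F$.

At a non-generic $f$, the correct direction is the value of the best policy among those greedy for $f$. Policy iteration finds that policy while evaluating only generic perturbations of $f$, so this direction is also in $F$ (Lemma 1). The path therefore continues for all $t$ (Lemma 2).

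### 8.2 The far end of the path

Write the point reached at time $t$ as $tQ^\star+c_t$. By (1), the remainder $c_t$ stays bounded. For large $t$, the maximum at each state is then attained at an optimal action, and so $\Lambda(f)=\Lambda_\star(c_t)$.

Small gaps make the path long, but the path is used only in the analysis. Its length costs nothing in the exact case. Under misspecification, errors accumulate linearly along it, which produces the factor $1/\Delta$.

### 8.3 Regret bound

The function $-g_\theta$ lies in $F_A$ and is its own implied reward. Applying the argument above to it and summing along a trajectory cancels the arbitrary state function. The matrix $y(\pi,\theta)$ therefore has rank at most $d+1$ (Lemma 3).

Each completed batch comes from a hypothesis that passed all earlier tests and failed its own. With rank $d+1$ this can happen only $\widetilde O(d)$ times. A batch of length $n$ costs $\widetilde O(\sqrt{d(n+n_0)})$ when $\zeta=0$, and summing gives part (a).

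## 9 Conclusion

When optimal actions are unique, the assumption that policy iteration actually uses is enough for exploration at the optimal leading rate. The reason is that it already contains a form of Bellman closedness.

We have not settled whether the greedy condition suffices under arbitrary ties, or whether the dependence on $\Delta$ under misspecification is necessary. Theorem 1 shows that, in the exact case, any remaining difficulty comes from maximizing over actions that are all optimal.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Agarwal, A., Henaff, M., Kakade, S., and Sun, W. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.
- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
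- Bertsekas, D. and Tsitsiklis, J. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Dong, K., Peng, J., Wang, Y., and Zhou, Y. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.
- Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., and Wang, R. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- Fan, C. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
- Gass, S. and Saaty, T. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, 1955.
- Golowich, N. and Moitra, A. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*, 2024.
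- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Kakade, S. A natural policy gradient. *NeurIPS*, 2001.
- Ke, Y., Zhang, Z., and Wang, R. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. *ICLR*, 2026.
- Lagoudakis, M. and Parr, R. Least-squares policy iteration. *JMLR*, 2003.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Lazaric, A., Ghavamzadeh, M., and Munos, R. Finite-sample analysis of least-squares policy iteration. *JMLR*, 2012.
- Müller, J. and Cayci, S. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv preprint, 2024.
- Murphy, S. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 2003.
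- Piot, B., Geist, M., and Pietquin, O. Bridging the gap between imitation learning and inverse reinforcement learning. *IEEE TNNLS*, 2017.
- Wang, Y., Wang, R., and Kakade, S. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.
- Weisz, G., György, A., and Szepesvári, C. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- Zhou, D., Gu, Q., and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

## Appendix A: On the Greedy Condition

Let $f\in F$ be generic, and let $\pi$ be greedy for $f$. At each state, the maximizers of $f$ form one class of twins, and every nearby element of $F$ has the same maximizers. Hence

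$$PMf'=P^\pi f'\quad\text{for all }f'\in F\text{ sufficiently close to }f. \tag{2}$$

For arbitrary $f$, let $M_f$ maximize over the maximizers of $f$. Since the MDP is finite, for every $w$

$$M(f+\tau w)=Mf+\tau M_fw\quad\text{for all small }\tau\ge0. \tag{3}$$

**Proof of Proposition 1.** Under the LSVI condition, $r=\mathcal T0\in F$, and so $PMF\subseteq F$. Taking differences in (2) gives $P^\pi F\subseteq F$. Therefore $Q^\pi=\sum_n(P^\pi)^nr\in F$.

The LSPI case is immediate.

Under the softmax condition, the softmax policy of $\lambda f$ converges to a greedy policy for $f$ as $\lambda\to\infty$. The map $\pi\mapsto Q^\pi$ is continuous and $F$ is closed, so the limit policy has its action values in $F$. ∎

**The tie rank under the LSVI condition.** If $\mathcal TF_Q\subseteq F_Q$, then $Q^\star\in F_Q$ by Proposition 1 and Theorem 1. Choose $\pi^\star$ greedy for a small generic perturbation of $Q^\star$. The proof above gives $P^{\pi^\star}F_Q\subseteq F_Q$. Equation (3) at $f=Q^\star$ gives $PM_\star F_Q\subseteq F_Q$. Thus $q\le d$.

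**Proof of Proposition 2.** The start state has actions $i=1,2$. Action $i$ leads through a chain of $i$ single-action states to a state $u_i$. At $u_i$, action $a\in\{0,1\}$ pays $a$ and ends the episode. All other rewards are zero. Let $\phi(u_i,a)=(a,0)$, and give every other pair the feature $(0,1)$. Optimal actions are unique, since the two start actions are twins.

A generic greedy policy plays the same action $a$ at $u_1$ and $u_2$. Its action-value function is $\phi^\top(1,a)$, so the greedy condition holds.

The backup of $\phi^\top(1,0)$ equals one at the last state of a chain and zero at the start state. These pairs have equal features, so the inherent Bellman error is at least $1/2$.

Finally, $u_1$ and $u_2$ are reached at different times. A time-varying parameter can therefore choose $1$ at $u_1$ and $0$ at $u_2$. The two twin start actions then have values one and zero. ∎

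**Proof of Proposition 3.** Let all rewards be zero, so that every $Q^\pi$ is zero and lies in $F_Q$. The start state has $m$ actions, all with zero features. Action $i$ leads to a state with two actions, with features $0$ and $z_i$, after which the episode ends. Choose $z_1,\dots,z_m\in\mathbb R^2$ pairwise linearly independent.

The residual of $\phi^\top\theta$ at start action $i$ is $-\max\{0,z_i^\top\theta\}$. These $m$ functions of $\theta$ have their kinks on different lines, so they are linearly independent. The residuals therefore span at least $m$ dimensions. ∎

## Appendix B: The Structure Theorem

Write $\varepsilon=\varepsilon(F)$ and $\eta=3H^2\varepsilon$. The next two lemmas hold for any real-valued reward $r$.

### B.1 Restricted policy iteration

Let $Q_f$ be the solution of $Q=r+PM_fQ$. It is the optimal action-value function when every action after the first must be greedy for $f$. In particular, $Q_0=Q^\star$.

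**Lemma 1.** *For every $f\in F$, $\operatorname{dist}(Q_f,F)\le\eta$.*

*Proof.* Fix a generic $z\in F$. For any $w\in F$ and all small $\tau>0$, the function $f+\tau w+\tau^2z$ is generic. Its maximizers maximize $w$ among the maximizers of $f$.

Starting from $w_0=0$, Definition 1 therefore supplies policies $\pi_n$ and functions $w_n\in F$, for $n\ge1$, with two properties:

- $\pi_n$ maximizes $w_{n-1}$ among the maximizers of $f$;
- $\|w_n-Q^{\pi_n}\|\le\varepsilon$.

The rest is the standard analysis of approximate policy iteration. Let $\mathcal T_fQ=r+PM_fQ$, and write $Q=Q^{\pi_n}$ and $\pi'=\pi_{n+1}$. The two properties give

$$u:=r+P^{\pi'}Q-Q+2\varepsilon\ \ge\ \mathcal T_fQ-Q\ \ge\ 0 .$$

Consequently

$$Q^{\pi'}-Q=(I-P^{\pi'})^{-1}(u-2\varepsilon)\ \ge\ u-2H\varepsilon\ \ge\ \mathcal T_fQ-Q-2H\varepsilon .$$

Let $\bar\pi$ attain $M_fQ_f$. Since $\mathcal T_fQ\ge r+P^{\bar\pi}Q$, we obtain

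$$0\le Q_f-Q^{\pi_{n+1}}\le P^{\bar\pi}(Q_f-Q^{\pi_n})+2H\varepsilon .$$

Iterating gives $\limsup_n\|Q_f-Q^{\pi_n}\|\le2H^2\varepsilon$. Hence $\operatorname{dist}(Q_f,F)\le2H^2\varepsilon+\varepsilon\le\eta$. ∎

### B.2 Continuation

**Lemma 2.** *For every $f\in F$ and $t\ge0$,*

$$\operatorname{dist}\big(Q^\star[\Lambda(f)+tr],\,F\big)\le2H\eta t .$$

*Proof.* Define

$$\psi(t)=\min_{f'\in F}\|\Lambda(f')-\Lambda(f)-tr\| .$$

The minimum exists because $\|\Lambda(f')\|\ge\|f'\|/H$ by (1). The function $\psi$ is Lipschitz, and $\psi(0)=0$.

Fix $t$ and a minimizer $f'$. By Lemma 1, choose $w\in F$ with $\|w-Q_{f'}\|\le\eta$. By (3), for small $\tau\ge0$,

$$\Lambda(f'+\tau w)-\Lambda(f')=\tau\,(w-PM_{f'}w).$$

Since $Q_{f'}-PM_{f'}Q_{f'}=r$, the right side is within $2\eta\tau$ of $\tau r$. Thus $\psi(t+\tau)\le\psi(t)+2\eta\tau$ for all small $\tau\ge0$.

It follows that $\psi'\le2\eta$ wherever the derivative exists, and so $\psi(t)\le2\eta t$. Applying (1) completes the proof. ∎

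### B.3 Proof of Theorem 1

Statement (ii) says that $\Lambda(F)$ is invariant under adding multiples of $r$.

**(i) ⇒ (ii).** Lemma 2 with $\eta=0$ covers $t\ge0$. Negating the reward negates every $Q^\pi$, so the greedy condition also holds for $-r$. This covers $t\le0$.

**(ii) ⇒ (i).** Let $f$ be generic, with greedy policy $\pi$. The function $f_t=Q^\star[\Lambda(f)+tr]$ lies in $F$, and it tends to $f$ as $t\to0$. By (2), $(I-P^\pi)(f_t-f)=tr$ for small $t>0$. Hence $Q^\pi=(f_t-f)/t\in F$.

**(ii) ⇒ (iii).** Taking $f=0$ and $t=1$ gives $Q^\star\in F$. For any $c$ and $t\ge0$,

$$\Lambda(tQ^\star+c)=tr+c-PM(c-tg^\star). \tag{4}$$

If $t$ times every positive gap exceeds $2\|c\|$, then $M(c-tg^\star)=M_\star c$. In that case the right side of (4) equals $tr+\Lambda_\star(c)$.

Given $f\in F$, let $c_t=Q^\star[\Lambda(f)+tr]-tQ^\star$, which lies in $F$. By (1), $\|c_t\|\le H\|\Lambda(f)\|$ for all $t\ge0$. For large $t$, equation (4) therefore gives $\Lambda(f)=\Lambda_\star(c_t)$.

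Conversely, given $c\in F$, for large $t$ we have $\Lambda_\star(c)=\Lambda(tQ^\star+c)-tr$. This lies in $\Lambda(F)$ by (ii).

**(iii) ⇒ (ii).** At each state, $Q^\star$ is constant on the optimal actions. So $\Lambda_\star(c+tQ^\star)=\Lambda_\star(c)+tr$ for every real $t$, and $\Lambda_\star(F)$ has the required invariance. ∎

### B.4 Proof of Corollary 1

**(i) ⇒ (iv).** With unique optimal actions, $\Lambda_\star=I-P^{\pi^\star}$ on $F$. By Theorem 1, $\Lambda(F)=(I-P^{\pi^\star})F$. This is a linear space of dimension $\dim F$, it contains $r=\Lamb(Q^\star)$, and $Q^\star[\cdot]$ maps it onto $F$.

**(iv) ⇒ (v).** Let $W$ be the space of rewards. The map $Q^\star[\cdot]:W\to F$ is continuous and injective between spaces of equal dimension. Its image is open by Brouwer's invariance of domain theorem. The image equals $\{f\in F:\Lambda(f)\in W\}$, which is also closed, so it is all of $F$. Hence $\Lambda(F)=W$, and the set of residuals is $W-r=W$.

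**(v) ⇒ (i).** Let $W$ be the span of the residuals. It contains $r$, as seen by taking $f=0$, and so it contains $\Lambda(F)$. Let $\pi$ be greedy for a generic $f$. Taking differences in (2) gives $(I-P^\pi)F\subseteq W$. Since $I-P^\pi$ is injective, $\dim W\ge\dim F$ in any MDP. Under (v) the inclusion is an equality, so $r\in(I-P^\pi)F$, which means $Q^\pi\in F$.

Finally, $\mathcal TF\subseteq F$ holds exactly when all residuals lie in $F$. By comparing dimensions, this is the case $W=F$. ∎

## Appendix C: ESTER

We use the telescoping identity

$$\mathbb E^\pi\sum_h\big[V(s_h)-(PV)(s_h,a_h)\big]=V(s_1), \tag{5}$$

which holds for every state function $V$ and every start state. With $V=V^\star$, it gives $\mathbb E^\pi\sum_h(r+g^\star)(s_h,a_h)=V^\star(s_1)$.

### C.1 Shaped returns have low rank

**Lemma 3.** *In each case of Theorem 2, the following two properties hold with the stated $D$ and $\zeta$.*

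- *(R1) Some $\theta^\star$ with $|\theta^\star|_\phi\le2$ satisfies $\|g_{\theta^\star}-g^\star\|\le\zeta/H$.*
- *(R2) There are vectors $X(\pi)\in\mathbb R^D$ such that, for each $(\theta,v)\in\mathcal B\times[0,1]$, some $\omega\in\mathbb R^D$ satisfies $|v-y(\pi,\theta)-X(\pi)^\top\omega|\le\zeta$ for all $\pi$.*

*Proof.* Take $F=F_A$, and define

$$x(\pi)=\mathbb E^\pi\sum_h\big[\phi(s_h,\pi^\star(s_h))-\phi(s_h,a_h)\big].$$

By Lemma 1, $Q^\star$ is within $\eta$ of some function $\phi^\top\theta^\star+b^\star$. Thus $\|g_{\theta^\star}-g^\star\|\le2\eta\le\zeta/H$. Since $0\le g^\star\le1$, this proves (R1).

Similarly, $g^\star(s,a)$ is within $2\eta$ of $(\phi(s,\pi^\star(s))-\phi(s,a))^\top\theta^\star$. By (5),

$$\big|V^\pi(s_1)-V^\star(s_1)+x(\pi)^\top\theta^\star\big|\le2H\eta . \tag{6}$$

Now fix $\theta\in\mathcal B$. We have $y(\pi,\theta)=V^\pi(s_1)+G(\pi)$, where $G(\pi)=\mathbb E^\pi\sum_hg_\theta(s_h,a_h)$. It remains to treat $G$. Note that $-g_\theta\in F_A$ and $M(-g_\theta)=0$, so $\Lambda(-g_\theta)=-g_\theta$.

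*Case (b).* Set

$$t=\frac{2H}{\Delta},\qquad c=Q^\star[tr-g_\theta]-tQ^\star,\qquad m=M(c-tg^\star).$$

Since $0\le g_\theta\le2$, we have $-2H\le c\le0$. By Lemmas 1 and 2, $c$ is within $\kappa:=3H\eta t$ of some function $\phi^\top u+b$. Equation (4) gives $g_\theta=Pm-c$, so by (5)

$$G(\pi)=-m(s_1)+\mathbb E^\pi\sum_h\big[m(s_h)-c(s_h,a_h)\big]. \tag{7}$$

Let $\bar a$ attain the maximum that defines $m(s)$. Then

$$c(s,\pi^\star(s))\ \le\ m(s)\ =\ c(s,\bar a)-tg^\star(s,\bar a)\ \le\ c(s,\bar a).$$

In particular, $g^\star(s,\bar a)\le2H/t=\Delta$.

If $s$ is not $\Delta$-ambiguous, then $\bar a$ and $\pi^\star(s)$ have equal features. Both ends of the last display, and hence $m(s)$, are then within $\kappa$ of $\phi(s,\pi^\star(s))^\top u+b(s)$. If $s$ is $\Delta$-ambiguous, then $m(s)$ is within $\kappa+2H$ of the same quantity.

Substituting into (7), the function $b$ cancels, and

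$$|G(\pi)+m(s_1)-x(\pi)^\top u|\le2H\kappa+2H\mu(\Delta).$$

Together with (6), this proves (R2) for $X=(1,x)$, because

$$2H\kappa+2H\eta=36H^5\varepsilon/\Delta+6H^3\varepsilon\le42H^5\varepsilon/\Delta .$$

*Case (a).* Apply the same argument with $\Delta$ smaller than every positive gap. Then $\mu(\Delta)=0$ and $\varepsilon=0$.

*Case (c).* By Theorem 1, $-g_\theta=\Lambda_\star(c)$ for some $c=\phi^\top u+b$. Hence

$$g_\theta=(P^{\pi^\star}c-c)+(PM_\star c-P^{\pi^\star}c).$$

By (5), the first term contributes $x(\pi)^\top u-c(s_1,\pi^\star(s_1))$ to $G(\pi)$. The second term does not depend on $b$, so it lies in the space that defines the tie rank. Appending to $(1,x(\pi))$ the expected trajectory sums of a basis of that space proves (R2). ∎

### C.2 Failure events and their probabilities

Let $\theta^\circ\in\mathcal B$ be a nearest point to $\theta^\star$. By (R1) and (5), from any state $s$ and under any policy, the expected shaped return for $\theta^\circ$ is within $\zeta+1/K$ of $V^\star(s)$. Define

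$$\bar e_i(\theta,v)=\frac{n_i}{\sqrt{n_i+n_0}}\big(v-y(\pi^i,\theta)\big).$$

**Lemma 4.** *With probability at least $1-\delta$, both of the following hold.*

1. *$Y_k(\theta^\circ)\le L$ for all $k\le K$.*
2. *For every batch $j\le J$ and every $(\theta,v)\in\mathcal B\times[0,1]$ such that $Y_k(\theta)\le L$ throughout batches $1,\dots,j$,*

$$\sum_{i\le j}\big(e_i(\theta,v)-\bar e_i(\theta,v)\big)^2\le\sigma^2 .$$

*Proof.* Every term of a shaped return lies in $[0,3]$. We exclude three events, each of probability at most $\delta/3$. Let $\mathbb E_k$ denote expectation given the history before episode $k$.

*Tail of the correct hypothesis.* From any state, the shaped return for $\theta^\circ$ has mean at most $3$. It therefore exceeds $6$ with probability at most $1/2$. When the partial sum first exceeds $6$, it is at most $9$. The Markov property then gives $\Pr(Y_k(\theta^\circ)>9n)\le2^{-n}$. A union bound over $k$ proves the first claim.

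*Truncation bias.* Let $p_k(\theta)$ be the conditional probability that $Y_k(\theta)>L$. Since $e^p(1-p)\le1$, the process

$$\prod_{i\le k}e^{p_i(\theta)}\,\mathbf 1\{Y_i(\theta)\le L\}$$

is a nonnegative supermartingale. Apply Ville's inequality and a union bound over $\mathcal B$. Outside an event of probability $\delta/3$, we have $\sum_{i\le k}p_i(\theta)\le\iota$ whenever $Y_1(\theta),\dots,Y_k(\theta)\le L$.

When a partial sum first exceeds $L$, the overshoot is at most $3$ and the expected remainder is at most $3H$. So $\bar Y_k=\min\{Y_k(\theta),L\}$ satisfies

$$0\le\mathbb E_k[Y_k(\theta)-\bar Y_k]\le6Hp_k(\theta).$$

For $\theta$ as in the second claim, the vector of these biases, summed within batches and normalized, has Euclidean norm at most $6H\iota/\sqrt{n_0}=\sqrt\iota$.

*Noise.* Fix $\theta$, an integer $j\le J$, and deterministic batch endpoints. Let $\xi\in\mathbb R^j$ have entries

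$$\xi_i=\frac{1}{\sqrt{n_i+n_0}}\sum_{k\in\text{batch }i}(\bar Y_k-\mathbb E_k\bar Y_k).$$

For a fixed unit vector $u$, the Azuma–Hoeffding inequality gives $\Pr(u^\top\xi>z)\le e^{-2z^2/L^2}$.

Take a union bound over $\theta$, over $j$, over the at most $K^j$ choices of endpoints, and over a $1/2$-net of the unit sphere with at most $5^j$ points. There are at most $|\mathcal B|(10K)^J$ cases. Outside an event of probability $\delta/3$,

$$\|\xi\|_2\le L\sqrt{2(\iota+J\ln(10K))}$$

for all choices, including the actual batches.

For $\theta$ as in the second claim, $Y_k(\theta)=\bar Y_k$ on the data. The noise and bias bounds sum to at most $\sigma$, which proves the claim. ∎

From now on we work on the event of Lemma 4.

### C.3 Optimism

**Lemma 5.** *In every batch $j\le J$, the pair $(\theta^\circ,V^\star(s_1))$ is feasible, and so $v_j\ge V^\star(s_1)$. Moreover, $Y_k(\theta_j)\le L$ throughout batches $1,\dots,j$.*

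*Proof.* For this pair, $|\bar e_i|\le\sqrt{n_i}\,(\zeta+1/K)$. The vector $(\bar e_i)_{i<j}$ therefore has norm at most $\zeta\sqrt K+1$. Both constraints of the program now follow from Lemma 4.

The bound on $Y_k(\theta_j)$ holds in earlier batches by feasibility. In batch $j$ the policy is greedy for $\theta_j$, so $Y_k(\theta_j)$ is the ordinary return. This is at most $Y_k(\theta^\circ)\le L$. ∎

### C.4 Number of batches

**Lemma 6.** *Fewer than $J$ batches reach the threshold $4\beta$. In particular, there are at most $J$ batches in total.*

*Proof.* We use a determinant potential, as in Abbasi-Yadkori et al. (2011). Suppose that the first $J$ batches all reach the threshold. Let $\omega_j$ be the vector that (R2) gives for $(\theta_j,v_j)$. Define $u_j\in\mathbb R^J$ by

$$u_j[i]=\frac{n_i}{\sqrt{n_i+n_0}}\,X(\pi^i)^\top\omega_j .$$

All the $u_j$ lie in one subspace, of dimension $D'\le D$. Since $|v-y|\le3H$, we have $\|u_j\|_2\le4H\sqrt K$.

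By (R2) and Lemmas 4 and 5, the first $j$ entries of $u_j$ are within Euclidean distance $\sigma+\zeta\sqrt K\le\beta$ of $(e_i(\theta_j,v_j))_{i\le j}$. The planning constraint and the stopping rule then give

$$\sum_{i<j}u_j[i]^2\le4\beta^2,\qquad u_j[j]\ge3\beta .$$

Let the columns of $O\in\mathbb R^{J\times D'}$ be an orthonormal basis of the subspace. Denote its rows by $o_i^\top$, and write $u_j=Oz_j$. Set

$$\lambda=\frac1{16H^2K},\qquad \Sigma_j=\lambda I+\sum_{i<j}o_io_i^\top .$$

Then $z_j^\top\Sigma_jz_j\le1+4\beta^2\le5\beta^2$. By the Cauchy–Schwarz inequality,

$$9\beta^2\le(o_j^\top z_j)^2\le5\beta^2\,o_j^\top\Sigma_j^{-1}o_j .$$

Therefore $\det\Sigma_{j+1}=(1+o_j^\top\Sigma_j^{-1}o_j)\det\Sigma_j>2\det\Sigma_j$ for every $j\le J$.

On the other hand, $\Sigma_1=\lambda I$ and $\Sigma_{J+1}=(1+\lambda)I$. Hence $2^J<(1+16H^2K)^D$, which contradicts the definition of $J$. ∎

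### C.5 Proof of Theorem 2

One episode adds at most $1$ to the sum in $e_j(\theta_j,v_j)$. So $e_j(\theta_j,v_j)\le4\beta+1$ at the end of every batch, including the last. Lemmas 4 and 5 then give

$$\bar e_j(\theta_j,v_j)\le4\beta+1+\sigma\le5\beta .$$

Since $\pi^j$ is greedy for $\theta_j$, we have $y(\pi^j,\theta_j)=V^{\pi^j}(s_1)$. Using optimism, then Lemma 6 and the Cauchy–Schwarz inequality,

$$\operatorname{Regret}(K)\le\sum_jn_j\big(v_j-V^{\pi^j}(s_1)\big)\le5\beta\sum_j\sqrt{n_j+n_0}\le5\beta\sqrt{J(K+Jn_0)} .$$

The parameters satisfy $J=\widetilde O(D)$, $n_0=\widetilde O(dH^2)$ and $\beta=\widetilde O(\sqrt D+\zeta\sqrt K)$. Substituting,

$$\operatorname{Regret}(K)=\widetilde O\Big(\big(\sqrt D+\zeta\sqrt K\big)\big(\sqrt{DK}+DH\sqrt d\big)\Big).$$

Setting $\zeta=0$ gives parts (a) and (c). In part (b), $D=d+1$ and $K\ge d^2H^2$, so the second factor is $O(\sqrt{dK})$. This gives the stated bound. ∎
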